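# The Price of Continuity in Multiparametric Linear Programming with a Fixed Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A degenerate multiparametric linear program has many explicit solutions. Lexicographic perturbation selects one that is continuous and has non-overlapping regions, but we show that it can produce exponentially many regions when one would suffice. This paper gives an algorithm that has the same structural guarantees and also bounds this ratio. We consider rational problems with $n$ dual constraints, $d$ parameters that enter only the cost (the right-hand side of the dual), and a bounded, full-dimensional parameter set. The algorithm returns a continuous dual optimiser on a triangulation and takes polynomial time per region. For fixed $d$, it uses at most $O(n^{\lfloor d/2\rfloor})$ times as many regions as the smallest exact piecewise affine solution, even if that solution is discontinuous and its regions overlap. The factor is the best possible for every fixed $d$: some problems are solved by two affine laws, while each of their continuous solutions needs $\Omega(n^{\lfloor d/2\rfloor})$. For two parameters, a variant comes within a factor of 18 of the smallest solution with non-overlapping regions.

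*Key words:* Parametric Programming, Degeneracy, Continuous Selection, Triangulation

## 1 Introduction

An explicit solution of a multiparametric linear program (mpLP) is a list of polyhedral regions, each carrying an affine law that is optimal in it. Such lists are used as feedback controllers for constrained linear systems with a linear cost [4]. Two properties then matter. The optimiser should be continuous, so that the input does not chatter, and the list should be short, since it must be stored and searched online.

Solvers for mpLPs enumerate optimal bases [12] or explore the parameter set geometrically [9]. When the optimiser is not unique, they need a rule for choosing one. Spjøtvold, Tøndel and Johansen [23] take the optimiser of least norm. Jones, Kerrigan and Maciejowski [16] perturb the problem lexicographically. They prove that the resulting solution is unique and continuous, and that its regions do not overlap, meet facet-to-facet and can be enumerated with one LP per neighbour [16, Proposition 14, Theorems 16, 17 and 22, Corollary 20]. Later algorithms reduce the memory needed [17], or treat complementarity problems [10] and quadratic programs [2].

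The running time of these methods is at best proportional to the number of regions that they themselves create, and this number is not compared with the number that is needed. It is noted in [16] that neither the lexicographic rule nor the least-norm rule always gives fewer regions. In fact both can be very far from the minimum. Section 6 gives a problem with one parameter and $n$ constraints that is solved by a single affine law, and on which both rules produce $2^{(n-4)/3}$ different laws. Merging regions that share a law [13] cannot repair this.

In this paper we add a guarantee on size to the results of [16], for rational problems whose parameter set is bounded and full-dimensional. Let $K^\star$ be the least number of regions in any exact explicit solution, continuous or not. The main result, Theorem 15, constructs a uniquely defined continuous solution on a triangulation, in polynomial time per region. For a fixed number $d$ of parameters it has
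$$O\big(n^{\lfloor d/2\rfloor}\big)\,K^\star$$
regions. Hence, for fixed $d$, a continuous solution is found in polynomial time whenever any solution of polynomial size exists. Theorem 20 shows that no method can improve the factor $n^{\lfloor d/2\rfloor}$ by more than a constant depending on $d$. For $d=2$, Theorem 18 gives a constant factor when the comparison is with solutions whose regions do not overlap. What is given up relative to [16] is generality for unbounded parameter sets, and the single pivot that finds a non-degenerate neighbour.

The ingredients of the construction are classical. The regions on which the optimal cost is affine are those of the optimal partition approach [1, 7], from which the case $d=1$ follows directly. Bounds on their number for structured problems are given in [19]. Interpolation between inputs chosen at vertices goes back at least to Gutman and Cwikel [15], and is used for approximate parametric programming in [5, 18]. We use the pulling triangulation [11, 25], and locate points in it by the ray-shooting proof of Carathéodory's theorem [14]. To our knowledge, what is new is the comparison with the smallest exact solution, the matching lower bound and the constant factor in the plane.

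Section 2 fixes the problem. Section 3 defines the solution and bounds its size, and Section 4 shows how to compute it. The lower bound is proved in Section 5, and Section 6 contains the example mentioned above.

### Notation

The columns of $A$ indexed by $B$ form the matrix $A_{\bullet B}$. A vector is *lex-positive* if it is non-zero and its first non-zero entry is positive. A *$k$-polytope* is a bounded polyhedron of dimension $k$. A *complex* is a finite set of polytopes, called *cells*, that contains the non-empty faces of its cells, and in which two cells are disjoint or meet in a common face. A *flag* of a $k$-polytope $F$ is a chain of $k+1$ faces, one of each dimension $0,\dots,k$. The number of flags is $\operatorname{fl}(F)$. It is the sum of $\operatorname{fl}(F')$ over the facets $F'$ of $F$ when $k\ge1$, and it equals $(k+1)!$ for a simplex.

## 2 Preliminaries

As in [16], we consider the mpLP
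$$J(\theta)\triangleq\min_x\{(c+E\theta)^Tx \mid Ax=b,\ x\ge0\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\theta\in\mathbb R^d$, $d\ge1$, together with its dual
$$\max_\lambda\{b^T\lambda\mid A^T\lambda\le c+E\theta\}.\tag{2}$$
In control problems the inputs are components of $\lambda$, and so $\lambda$ is the optimiser of interest. Let $P\triangleq\{(\theta,\lambda)\mid A^T\lambda\le c+E\theta\}$, let $\Theta$ be the projection of $P$ onto the parameters, and let $\Lambda(\theta)$ be the set of optimisers of (2).

**Assumption 1** *The data are rational, $\operatorname{rank}A=m$, the constraints of (1) are feasible, and $\Theta$ is bounded and has non-empty interior.*

This assumption is made throughout. No form of non-degeneracy is required. By duality, $\Lambda(\theta)$ is non-empty for $\theta\in\Theta$, the optimal value of (2) is $J(\theta)$, and $J$ is concave and piecewise affine on $\Theta$. We write $L$ for the bit length of the data. We use the standard facts that LPs can be solved in polynomial time and that the vertices of $P$ have bit length polynomial in $L$ [21].

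**Definition 2** *An* explicit solution *is a finite list of $d$-polytopes $C_i$, called* regions*, whose union is $\Theta$, together with affine* laws *$\ell_i$ such that $\ell_i(\theta)\in\Lambda(\theta)$ for all $\theta\in C_i$. It is* non-overlapping *if the interiors of the regions are disjoint, and* continuous *if $\ell_i=\ell_j$ on $C_i\cap C_j$ for all $i,j$. The least number of regions in an explicit solution is denoted $K^\star$.*

The following lemma shows that $K^\star$ is also the least number of distinct laws, and that it is attained by regions with few facets.

**Lemma 3** *If the law $\ell$ is optimal on a $d$-polytope $C$, then it is optimal on the polytope*
$$V_\ell\triangleq\{\theta\mid A^T\ell(\theta)\le c+E\theta\}\supseteq C,$$
*which has at most $n$ facets.*

**PROOF.** The set $V_\ell$ is defined by $n$ inequalities and is contained in $\Theta$. The function $J-b^T\ell$ is concave and non-negative on $V_\ell$, and it vanishes at an interior point. It therefore vanishes on all of $V_\ell$. □

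We will also need to know which optimiser is chosen in [16]. For a basis $B$, let $\beta\triangleq A_{\bullet B}^{-1}$. The basis is *lex-feasible* if every row of $[\beta b\ \ \beta]$ is lex-positive. The solution of [16] uses the laws $\lambda_B(\theta)=\beta^T(c+E\theta)_B$ of lex-feasible bases, each on the set where it is feasible for (2).

**Lemma 4** *If $B$ is lex-feasible and $\lambda_B(\theta)$ is feasible for (2), then $\lambda_B(\theta)$ is the feasible point that lexicographically maximises $(b^T\lambda,\lambda_1,\dots,\lambda_m)$.*

**PROOF.** Let $\lambda$ be feasible and set $s\triangleq(c+E\theta)_B-A_{\bullet B}^T\lambda\ge0$. Then $\lambda_B-\lambda=\beta^Ts$, and so the two objective vectors differ by $s^T[\beta b\ \ \beta]$. This vector is lex-positive unless $s=0$. □

## 3 Interpolated Solution

The laws of [16] are basic solutions, and so they must change whenever the chosen vertex of $\Lambda(\theta)$ meets a new constraint. In this section we define a solution whose regions depend on the optimal cost alone, and compare it with an arbitrary explicit solution.

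### 3.1 Triangulation of the Value Complex

The set $\{(\theta,t)\mid\theta\in\Theta,\ t\le J(\theta)\}$ is a polyhedron. Those of its faces that lie in the graph of $J$ project to a complex $\mathcal V$ with union $\Theta$ [26, Lecture 5], which we call the *value complex*. The function $J$ is affine on every cell of $\mathcal V$. Conversely, if $J$ agrees with an affine function $h$ on a $d$-polytope $C$, then $J\le h$ on $\Theta$ by concavity, and $\{\theta\in\Theta\mid J(\theta)=h(\theta)\}$ is a $d$-cell containing $C$. In particular, each region of an explicit solution lies in exactly one $d$-cell.

Let $v(F)$ denote the lexicographically smallest point of a polytope $F$, which is a vertex.

**Theorem 5 (Pulling triangulation)** [11, 25] *Given a complex, consider all chains of cells $F_0\supset F_1\supset\dots\supset F_k$ with $v(F_j)\notin F_{j+1}$ for $j<k$. The sets $\operatorname{conv}\{v(F_0),\dots,v(F_k)\}$ are $k$-simplices and form a complex. Every original cell is the union of the simplices that it contains.*

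Let $\mathcal T$ be the pulling triangulation of $\mathcal V$ and let $N$ be its number of $d$-simplices. For each vertex $v$, let $\lambda_v$ be the point of $\Lambda(v)$ whose slack vector $c+Ev-A^T\lambda$ is lexicographically smallest. This point exists because the slacks are non-negative, and it is unique because $\operatorname{rank}A=m$.

**Definition 6** *The* interpolated solution *has the $d$-simplices of $\mathcal T$ as its regions. On each of them, the law is the affine map that takes the value $\lambda_v$ at every vertex $v$ of the simplex.*

**Proposition 7** *The interpolated solution is a continuous explicit solution. It is determined uniquely by the data, and any two of its regions are disjoint or meet in a common face.*

**PROOF.** Let $\theta=\sum_j\alpha_jv_j$ be a convex combination of the vertices of a region. The point $\lambda=\sum_j\alpha_j\lambda_{v_j}$ is feasible because $P$ is convex. The vertices lie in one cell of $\mathcal V$, and so
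$$b^T\lambda=\sum_j\alpha_jJ(v_j)=J(\theta).\tag{3}$$
Hence $\lambda\in\Lambda(\theta)$. By Theorem 5, two regions can meet only in a common face, where both laws interpolate the same vertex values. No arbitrary choice was made in the construction. □

### 3.2 Number of Regions

The vertices, edges and higher faces of $\mathcal V$ must be visible in every explicit solution. Flags give a way of counting them that remains valid when regions overlap.

**Lemma 8** *If a $k$-polytope $R$ is the union of finitely many polytopes $C_i$, then*
$$\operatorname{fl}(R)\le\sum_{i:\ \dim C_i=k}\operatorname{fl}(C_i).$$

**PROOF.** The union of the $k$-dimensional $C_i$ is closed and dense in $R$, so we may discard the others. We use induction on $k$, the case $k=0$ being clear.

Let $F$ be a facet of $R$. Since $C_i\subseteq R$, each set $C_i\cap F$ is empty or a face of $C_i$, and these sets cover $F$. By induction, $\operatorname{fl}(F)$ is at most the sum of $\operatorname{fl}(C_i\cap F)$ over those $i$ for which $C_i\cap F$ is a facet of $C_i$. Such a facet has the same affine hull as $F$, and so it arises from only one facet of $R$. Summing over $F$ gives the result. □

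For $\nu\ge d+1$, define
$$U(\nu,d)\triangleq\binom{\nu-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{\nu-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.$$
This is non-decreasing in $\nu$ and is $O(\nu^{\lfloor d/2\rfloor})$ for fixed $d$. Its values for $d=1,2,3$ are $2$, $\nu$ and $2\nu-4$. The upper bound theorem states that a simplicial $(d-1)$-sphere with $\nu$ vertices has at most $U(\nu,d)$ maximal simplices [24]. The next lemma is known [8], and we include the short derivation.

**Lemma 9** *A $d$-polytope with $\nu$ facets has at most $d!\,U(\nu,d)$ flags.*

**PROOF.** A polar polytope has $\nu$ vertices and the same number of flags. The pulling triangulation of its boundary is a simplicial sphere with $\nu$ vertices. It therefore has at most $U(\nu,d)$ maximal simplices, each with $d!$ flags. Apply Lemma 8 to each facet of the polar and sum. □

**Theorem 10** *Let $C_1,\dots,C_K$ be the regions of any explicit solution, and let $C_i$ have $n_i$ facets. Then*
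$$N\le\frac12\sum_{i=1}^K\operatorname{fl}(C_i)\le\frac{d!}{2}\sum_{i=1}^KU(n_i,d).\tag{4}$$
*In particular, $N\le\frac{d!}{2}\,U(n,d)\,K^\star$.*

**PROOF.** Each $d$-simplex of $\mathcal T$ comes from a chain of $d+1$ cells, that is, from a flag of a $d$-cell $R$ of $\mathcal V$. The flags of $R$ fall into pairs that differ only in the choice of an endpoint of their edge $e$. The flag that uses the endpoint $v(e)$ violates the condition of Theorem 5. Hence $N\le\frac12\sum_R\operatorname{fl}(R)$.

Each $C_i$ lies in exactly one $d$-cell. The regions lying in other $d$-cells miss the interior of $R$, and so those lying in $R$ cover its interior. Being closed, they cover $R$. Lemma 8 now gives $\sum_R\operatorname{fl}(R)\le\sum_i\operatorname{fl}(C_i)$, and Lemma 9 completes the proof of (4).

Finally, take a solution with $K^\star$ regions and enlarge each region to the set $V_\ell$ of Lemma 3. This gives a solution with $n_i\le n$ for all $i$. □

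The factor depending on $n$ disappears for two other common measures of size.

**Corollary 11** *If $d\le3$, the regions of the interpolated solution have in total at most 24 times as many facets as the regions of any explicit solution. For every $d$, the number $N$ is at most $(d+1)!/2$ times the number of regions of any explicit solution whose regions are simplices.*

**PROOF.** The total number of facets is $(d+1)N$. By (4), it is at most $\sum_in_i$, $3\sum_in_i$ and $24\sum_in_i$ for $d=1,2,3$ respectively. The second claim is the first inequality of (4) with $\operatorname{fl}(C_i)=(d+1)!$. □

## 4 Computing the Solution

We now show that $\mathcal T$ can be enumerated without first computing $\Theta$, the complex $\mathcal V$ or any region of the lexicographic solution. In this section all polynomial bounds hold with $d$ as part of the input, except in Section 4.4.

### 4.1 Point Location

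For $\theta\in\Theta$, let $F(\theta)$ be the cell of $\mathcal V$ that contains $\theta$ in its relative interior. Let $Z(\theta)$ be the set of constraints of (2) that are active at every point of $\Lambda(\theta)$. This is the optimal partition of [1, 7], and it can be found by computing $J(\theta)$ and then maximising each slack over $\Lambda(\theta)$.

**Lemma 12** *The cell $F(\theta)$ is the projection of the face of $P$ on which the constraints in $Z(\theta)$ are active.*

**PROOF.** The graph of $J$ over $F(\theta)$ is a face of the polyhedron $\{(\theta',t)\mid\theta'\in\Theta,\ t\le J(\theta')\}$. The map $(\theta',\lambda)\mapsto(\theta',b^T\lambda)$ sends $P$ into this polyhedron. The preimage
$$G\triangleq\{(\theta',\lambda)\mid\theta'\in F(\theta),\ \lambda\in\Lambda(\theta')\}$$
is therefore a face of $P$, and it projects onto $F(\theta)$.

A projection maps relative interiors onto relative interiors, so some point $(\theta,\lambda^\circ)$ lies in the relative interior of $G$. The constraints active at this point are active on all of $G$, and they define $G$. Since $\lambda^\circ\in\Lambda(\theta)$ and $\{\theta\}\times\Lambda(\theta)\subseteq G$, they are exactly those in $Z(\theta)$. □

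It follows that linear optimisation over $F(\theta)$ is an LP over a face of $P$. It also follows that every vertex of $\mathcal V$ is the projection of a face of $P$. The polyhedron $P$ contains no line by Assumption 1, so this face contains a vertex of $P$. The vertices of $\mathcal V$ therefore have bit length polynomial in $L$.

---

**Algorithm 1** Location of $\theta\in\Theta$ in $\mathcal T$

1. Compute $Z(\theta)$ and the vertex $v=v(F(\theta))$. Record $v$.
2. If $\theta=v$, return the convex hull of the recorded vertices.
3. Compute $t^\star=\max\{t\mid v+t(\theta-v)\in F(\theta)\}$.
4. Set $\theta\leftarrow v+t^\star(\theta-v)$ and go to Step 1.

---

**Lemma 13** *For rational $\theta\in\Theta$, Algorithm 1 returns the simplex of $\mathcal T$ that contains $\theta$ in its relative interior. Its running time is polynomial in $L$ and the bit length of $\theta$.*

**PROOF.** The current point lies in the relative interior of $F=F(\theta)$, and so $\theta=v$ exactly when $F$ is a vertex. Otherwise $1<t^\star<\infty$, and the new point $\theta'$ lies on the relative boundary of $F$. The cell $F(\theta')$ is then a proper face of $F$. It does not contain $v$, since it would otherwise contain $\theta$.

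The cells visited thus form a chain as in Theorem 5, and there are at most $d+1$ iterations. At each step $\theta$ lies strictly between $v$ and $\theta'$. Hence the input is a convex combination of the recorded vertices with positive weights, which proves the first claim.

Each iteration solves $O(n+d)$ LPs. Each intermediate point is obtained from the barycentric representation of the input by deleting the first few vertices and renormalising. Its bit length is therefore polynomially bounded. □

### 4.2 Neighbourhood Problem

The following theorem takes the place of [16, Theorem 17].

**Theorem 14** *Let $\sigma$ be a $d$-simplex of $\mathcal T$ and let $\phi$ be one of its facets. In time polynomial in $L$, one can decide whether $\phi$ lies in the boundary of $\Theta$ and, if it does not, compute the other $d$-simplex that contains $\phi$.*

**PROOF.** Let $p$ be the barycentre of $\phi$, let $v$ be the vertex of $\sigma$ opposite $\phi$, and set $p(t)\triangleq p+t(p-v)$. If $\phi$ lies in the boundary of $\Theta$, then $p(t)\notin\Theta$ for all $t>0$.

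Otherwise $\phi$ is a facet of exactly one more $d$-simplex $\sigma'$, which lies on the other side of $\phi$. The barycentric coordinates of $p(t)$ in $\sigma'$ have the form $1/d+t\alpha_j$ at the vertices of $\phi$, and $t\alpha_0$ at the remaining vertex, where $\alpha_0>0$. The $\alpha_j$ have bit length polynomial in $L$. Hence $p(t)$ is interior to $\sigma'$ for all $0<t\le2^{-q}$, with $q$ polynomial in $L$.

The two cases are distinguished by the LP $\max\{t\mid p(t)\in\Theta\}$. In the second case, run Algorithm 1 at $p(2^{-1}),p(2^{-2}),\dots$, skipping points outside $\Theta$, until it returns a $d$-simplex having $\phi$ as a facet. This takes at most $q$ trials. The simplex returned is $\sigma'$, because $p(t)\notin\sigma$ for $t>0$. □

### 4.3 Region Enumeration

We can now state the main result.

**Theorem 15** *Under Assumption 1, one can compute a continuous explicit solution that is determined uniquely by the data and whose regions form a triangulation of $\Theta$. In particular, the regions do not overlap and meet facet-to-facet. Their number $N$ satisfies*
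$$N\le\frac{d!}{2}\,U(n,d)\,K^\star,$$
*and the running time is at most $N$ times a polynomial in $L$.*

*For fixed $d$, therefore, $N=O(n^{\lfloor d/2\rfloor})K^\star$ and the running time is at most $K^\star$ times a polynomial in $L$. For $d=1$, we have $N=K^\star$.*

**PROOF.** By Proposition 7 and Theorem 10, it remains only to enumerate $\mathcal T$.

To find a first region, compute a relative interior point of $P$ by linear programming, and let $\theta_0$ be its projection, which is interior to $\Theta$. Run Algorithm 1 at the points $\theta_0+(t,t^2,\dots,t^d)$ for $t=2^{-1},2^{-2},\dots$, skipping those outside $\Theta$, until a $d$-simplex is returned. The equation of a hyperplane spanned by vertices of $\mathcal V$ restricts on this curve to a non-zero polynomial in $t$, whose coefficients have polynomial bit length. By Cauchy's bound on roots, there is a $q$, polynomial in $L$, such that none of these polynomials vanishes for $0<t\le2^{-q}$. The hyperplanes include those that contain a facet of $\Theta$ or of a $d$-simplex of $\mathcal T$. The search thus succeeds within $q$ trials.

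Any two $d$-simplices are joined by a sequence of common facets. Indeed, $\Theta$ is convex, and a generic segment between their interiors avoids all faces of dimension below $d-1$. A graph search using Theorem 14 therefore finds every region with $(d+1)N$ neighbour computations. The regions found are stored in a trie keyed by their sorted vertex lists, so each look-up takes polynomial time. Each law is obtained from the $d+1$ points $\lambda_v$ by solving a linear system. □

**Remark 16** *An optimiser of (1) is also available. If $x$ is optimal at the barycentre of a region, then $(c+E\theta)^Tx-J(\theta)$ is affine and non-negative on the region and vanishes at an interior point. Hence $x$ is optimal throughout the region.*

**Remark 17** *The interpolated solution can have more regions than the lexicographic one, although only by the factor in Theorem 15. If the two enumerations are run in turn, one region at a time, the first to finish has the smaller number of regions.*

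### 4.4 Two Parameters

When $d=2$, Theorem 15 gives $N\le nK^\star$. The loss comes from corners of $\Theta$ that could share a law. Grouping them gives a constant factor, provided that the solution used for comparison is non-overlapping.

**Theorem 18** *Let $d=2$, and let $K$ be the least number of regions in a non-overlapping explicit solution, continuous or not. In time polynomial in $L$ and $K$, one can compute a continuous explicit solution with at most $18K$ regions, any two of which are disjoint or meet in a common face.*

**PROOF.** Compute $\mathcal T$, which has at most $nK$ triangles. Recover $\mathcal V$ by merging the triangles on which $J$ has the same affine expression. Let $\mathcal V$ have $r$ two-dimensional cells. Each contains a region of every explicit solution, so $r\le K$.

Call a vertex of $\mathcal V$ *plain* if it has degree two, and a *junction* otherwise. All angles of the cells are less than $\pi$. A plain vertex is therefore a corner of $\Theta$ and lies in only one 2-cell. Euler's formula gives $\sum_v(\deg v-2)=2(r-1)$. Hence there are at most $2(r-1)$ junctions, and their degrees sum to at most $6(r-1)$.

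*Construction.* List the boundary vertices of $\mathcal V$ once around $\Theta$, and call a maximal run of plain vertices in this list a *string*. There are at most $2r-1$ strings, and each consists of consecutive corners of one 2-cell. Call a set of vertices *admissible* if one affine law is optimal at all of them. This is an LP feasibility problem in the coefficients of the law.

Divide each string into *groups* by repeatedly removing its longest admissible initial segment, and fix a law for each group. Subsets of admissible sets are admissible, so this rule gives the fewest groups among all divisions into consecutive admissible pieces. Let $g$ be the total number of groups. Assign to each plain vertex the value of the law of its group, and to each junction $v$ the value $\lambda_v$.

From each 2-cell, cut off the convex hull of every group with at least three vertices, and make it a region. The corners of what remains are the junctions of the cell and the first and last vertices of its groups. If there are at least three such corners, triangulate the remainder by diagonals.

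The 2-cells have been divided only by non-crossing diagonals, so the regions form a complex. On each region, the assigned vertex values extend to an affine law. These laws agree on common faces, and they are optimal by the argument of (3). The number of regions is at most
$$g+\big(2g+6(r-1)\big)\le3g+6K.$$

*Bound on $g$.* Take a non-overlapping solution with $K$ regions, and label each plain vertex with a region that contains it. The list of labels has no subsequence $i,j,i,j$ with $i\ne j$. Such a subsequence would give two chords of $\Theta$, one in $C_i$ and one in $C_j$, that cross transversally at a point interior to both chords. A line weakly separating $C_i$ from $C_j$ would pass through this point and so contain both chords, which is impossible.

After adjacent equal labels are merged, the list is a Davenport–Schinzel sequence of order two on $K$ symbols. Its length is at most $2K-1$ [22]. The plain vertices thus fall into at most $2K-1$ consecutive admissible blocks. Cutting these at the breaks between strings adds at most $2r-2$ pieces. Hence $g\le4K$, and there are at most $18K$ regions. □

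## 5 The Price of Continuity

In this section we show that the factor in Theorem 15 is due to continuity itself. The idea is to force the optimiser to switch between two laws along many edges of $\Theta$, in such a way that each affine law can make the switch on only a few of them.

Let $V_0=\{\theta\mid H_0\theta\le h_0\}$ and $V_1=\{\theta\mid H_1\theta\le h_1\}$ be rational $d$-polytopes whose union is convex. Consider problem (2) with $b=0$, the variable $\lambda=(u,w)\in\mathbb R\times\mathbb R^d$ and the constraints
$$H_1w\le uh_1,\qquad H_0(\theta-w)\le(1-u)h_0,\qquad 0\le u\le1.\tag{5}$$
This is the formulation of a convex hull due to Balas [3]. It states that $w\in uV_1$ and $\theta-w\in(1-u)V_0$. Hence $\Theta=V_0\cup V_1$, the sets $\Lambda(\theta)$ are bounded, and Assumption 1 holds. The laws $(u,w)=(0,0)$ on $V_0$ and $(u,w)=(1,\theta)$ on $V_1$ form an explicit solution with two regions.

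**Lemma 19** *Let $[a,a']$ be an edge of $\Theta$ with $a\notin V_1$ and $a'\notin V_0$, and let $\delta\neq0$ be parallel to it. Every continuous explicit solution of (5) has a law $u=\gamma^T\theta+u_0$, $w=W\theta+w_0$ such that*
$$\gamma^T\delta\ne0,\qquad W\delta-(\gamma^T\delta)\,a\in\operatorname{span}\{\delta\}.\tag{6}$$

**PROOF.** A feasible point $(u,w)$ expresses $\theta$ as $(1-u)p_0+up_1$, with $p_i\in V_i\subseteq\Theta$ and $w=up_1$. If $\theta$ lies in a face of $\Theta$, then so does each $p_i$ that has positive weight. Applied to the two endpoints, this gives $u=0$ at $a$ and $u=1$ at $a'$. Applied to the edge, it gives $w-ua\in\operatorname{span}\{\delta\}$ at every point of $[a,a']$.

In a continuous solution, $u$ is continuous and piecewise affine along the edge. Some region therefore contains two points of the edge at which $u$ takes different values. Subtracting the relations $w-ua\in\operatorname{span}\{\delta\}$ at these two points gives (6). □

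We say that a law satisfying (6) *serves* the edge.

**Theorem 20** *Let $d\ge2$ and $k\ge2$. There are mpLPs satisfying Assumption 1, with $d$ parameters and $n\le(d+1)(k+1)+6$, of each of the following two kinds.*

*(i) There is an explicit solution with two regions, but every continuous explicit solution has at least $k^{\lfloor d/2\rfloor}/4$ distinct laws.*

*(ii) There is a non-overlapping explicit solution with two regions, but every continuous explicit solution has at least $k^{\lfloor(d-1)/2\rfloor}$ distinct laws.*

**PROOF.** Let $\Pi$ be the convex hull of the points
$$a_s\triangleq(3s^2+3s+1,\ 2s^3+3s^2+s),\qquad s=0,\dots,k.$$
For $s\ge1$, both $a_{s-1}$ and $a_s$ lie on the line
$$\theta_2-s\theta_1=-s^3.\tag{7}$$
The slopes increase with $s$. Hence $\Pi$ has $k+1$ corners, and $e_s\triangleq[a_{s-1},a_s]$ is an edge for $s=1,\dots,k$.

(i) To *cut* a corner of $\Pi$, remove the part beyond the chord joining the points one third of the way along its two edges. Obtain $\Pi_0$ by cutting the corners with odd index, and $\Pi_1$ by cutting those with even index. The removed parts are disjoint, so $\Pi_0\cup\Pi_1=\Pi$. The two polygons have $3(k+1)$ edges in total.

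Let $Q\subset\mathbb R^{d-2}$ be the product of $\lfloor d/2\rfloor-1$ copies of $\Pi$, with a further factor $[0,1]$ if $d$ is odd. For $d=2$ it is a point. Set $V_i=\Pi_i\times Q$. The number of constraints in (5) is at most
$$3(k+1)+2\big[(\lfloor d/2\rfloor-1)(k+1)+2\big]+2\le(d+1)(k+1)+6.$$
Lemma 19 applies to every edge $e_s\times\{v\}$, where $v$ is a vertex of $Q$, with $\delta=(1,s,0,\dots,0)$. There are at least $k^{\lfloor d/2\rfloor}$ such edges. It is therefore enough to show that a law serves at most four of them.

Fix a law that serves $e_s\times\{v\}$. The last $d-2$ components of (6) say that $(\gamma^T\delta)v$ equals the last $d-2$ components of $W\delta$. Thus $v$ is determined by $s$. Next apply the linear form $\theta\mapsto\theta_2-s\theta_1$ to (6). It vanishes on $\delta$, and by (7) it takes the value $-s^3$ on the edge. This gives
$$W_{21}+(W_{22}-W_{11})s-W_{12}s^2+\gamma_1s^3+\gamma_2s^4=0.$$
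Since $\gamma_1+\gamma_2s=\gamma^T\delta\ne0$, this polynomial is not identically zero. Its coefficients depend only on the law, and so at most four values of $s$ are possible.

(ii) Let $Q\subset\mathbb R^{d-1}$ be the product of $\lfloor(d-1)/2\rfloor$ copies of $\Pi$, with a further factor $[0,1]$ if $d$ is even. Set $V_0=[-1,0]\times Q$ and $V_1=[0,1]\times Q$. These regions do not overlap, and (5) has at most $(d-1)(k+1)+10\le(d+1)(k+1)+6$ constraints. Lemma 19 applies to the edge $[-1,1]\times\{v\}$ for each of the at least $k^{\lfloor(d-1)/2\rfloor}$ vertices $v$ of $Q$. These edges have the same direction $\delta$, so the last $d-1$ components of (6) determine $v$. Each law therefore serves at most one of them. □

**Corollary 21** *Fix $d\ge1$. Over all mpLPs that satisfy Assumption 1 and have at most $n$ dual constraints, consider the largest ratio of the least number of regions in a continuous explicit solution to $K^\star$. For all large $n$, this ratio lies between two positive constant multiples of $n^{\lfloor d/2\rfloor}$.*

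**PROOF.** The upper bound is Theorem 15. The lower bound is trivial for $d=1$. For $d\ge2$, use Theorem 20(i) with $k=\lfloor(n-6)/(d+1)\rfloor-1$. □

**Remark 22** *For odd $d$, part (ii) shows that the same factor is needed even in comparison with non-overlapping solutions. It also shows that Theorem 18 does not extend to any $d\ge3$. Two questions are left open. For even $d\ge4$, the exponent for non-overlapping solutions is only shown to lie between $d/2-1$ and $d/2$. For $d\ge3$, we do not know whether an efficient algorithm can achieve a better factor in comparison with the smallest continuous solution.*

## 6 Finite Horizon Control Example

We finish with a problem that separates the interpolated solution from those of [16, 23]. It uses a folding recursion of the kind familiar from [6, 20]. As in the degenerate example of [16], the cost is zero, so the only aim is to satisfy the constraints.

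The state at time $j$ is $(p_j,q_j)$, and the input chooses the next state directly. The initial state is $(p_0,q_0)=(\theta,1/2)$, with $0\le\theta\le1$. For $j=1,\dots,k$, the constraints are
$$p_j\ge2p_{j-1},\qquad p_j\ge2q_{j-1},\qquad q_j\ge p_{j-1}+q_{j-1}+2^{-j-1},\tag{8}$$
and the terminal constraints are $p_k,q_k\le2^{k+1}$. Let $y=(p_1,q_1,\dots,p_k,q_k)$ and $\lambda=-y$. This is a problem of the form (2) with $b=0$, $d=1$ and $n=3k+4$.

**Proposition 23** *This problem satisfies Assumption 1, and its interpolated solution has one region. The least-norm solution has at least $2^k$ distinct laws, and so does the lexicographic solution for every ordering of the components of $\lambda$.*

**PROOF.** The constant choice $p_j=q_j=2^{j+1}-1$ is feasible for every $\theta\in[0,1]$. By (8), all feasible $y$ are non-negative and are bounded in terms of $p_k$ and $q_k$. Hence $\Theta=[0,1]$, Assumption 1 holds and $K^\star=1$. Theorem 15 gives $N=1$.

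Define $\hat y(\theta)$ from the same initial state by
$$\hat p_j=2\max\{\hat p_{j-1},\hat q_{j-1}\},\qquad \hat q_j=\hat p_{j-1}+\hat q_{j-1}+2^{-j-1}.$$
The right-hand sides of (8) are non-decreasing in the previous state. By induction, $0\le\hat y\le y$ for every feasible $y$. In particular $\hat y$ satisfies the terminal constraints, and so it is feasible. It is therefore the feasible point of least norm. By Lemma 4, $-\hat y$ is also the lexicographic solution, whatever the order of the components.

The differences $t_j\triangleq\hat p_j-\hat q_j$ satisfy
$$t_0=\theta-\tfrac12,\qquad t_j=|t_{j-1}|-2^{-j-1}.$$
By induction, $t_j$ consists of $2^j$ affine pieces of slope $\pm1$, each of which sweeps the interval $[-2^{-j-1},2^{-j-1}]$. The pieces of $t_k$ have different zeros and are therefore different affine functions. Since $t_k$ is a linear function of $\hat y$, the map $\hat y$ has at least $2^k$ distinct laws. □

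**Remark 24** *Freedom to choose the signs of the perturbation does not remove the difficulty. Take two copies $y,y'$ of the problem with a common parameter, and use the coordinates $\lambda=(I+\mathbf 1\mathbf 1^T)(y,-y')$. Every component of $\lambda$ has positive coefficients in $y$ and negative coefficients in $y'$. Maximising or minimising any one component therefore forces one of the copies to equal $\hat y(\theta)$. Every signed lexicographic order then gives at least $2^k$ laws, while $n=6k+6$ and $K^\star=1$.*
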